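\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[text={16cm,24cm},centering]{geometry}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\CLS}{C_{LS}}
\newcommand*{\CBE}{C_{BE}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{lmm}[thrm]{Lemma}

\title{Log-concave measures, Gaussian convolutions and\\ an approximate converse to the Bakry--\'Emery criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

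\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a log-concave probability measure on $\R^n$ with covariance at most the identity, and let $0<\eps\leq 1/2$. We show that its convolution with a Gaussian of variance $s\geq C\log(n/\eps)$ is bounded below by $1-\eps$ times a probability measure whose potential has Hessian at least $1/(2s)$. Hence $\mu$ is $\eps$-close in total variation to a $C\sqrt{\log(n/\eps)}$-Lipschitz image of the Gaussian measure. Both orders are optimal. If the log Sobolev constant of $\mu$ is at most $1$, the convolution is also bounded above by $1+\eps$ times such a measure. We deduce that, for log-concave measures and up to a factor $C\log(2n)$, the log Sobolev inequality is equivalent to a spectral one: the Dirichlet form dominates the degree operator of the orthogonal polynomials.

Keywords: Log Sobolev inequality, log-concave measure, super Poincar\'e inequality, orthogonal polynomials

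MSC 2020: 39B62, 60E15, 52A23, 41A17
\end{abstract}

\section{Introduction}
The Gaussian measure satisfies the log Sobolev inequality for two rather different reasons: its potential is uniformly convex, and the eigenvalue of a Hermite polynomial is its degree. Each reason suggests a sufficient condition for other measures. This paper asks how far these two conditions are from being necessary, when the measure is log-concave.

We work throughout with a probability measure $\mu(dx)=e^{-V(x)}dx$ on $\R^n$, where $V$ is convex and may take the value $+\infty$. The associated Dirichlet form and generator are
\[
D(f,f)=\int|\nabla f|^2\,d\mu,\qquad Lf=\Delta f-\nabla V\cdot\nabla f .
\]
We write $\CLS(\mu)$ for the log Sobolev constant, $\gamma_s$ for the centered Gaussian measure with covariance $sI$, and $\mu_s=\mu*\gamma_s$. The class $\cS(t)$ consists of the probability measures whose potential has Hessian at least $1/t$. The letters $c$, $C$ denote positive universal constants, whose values may vary.

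The criterion of Bakry and \'Emery \cite{BE85} says that $\CLS\leq t$ on $\cS(t)$. It has no literal converse, since $V$ may be affine on large regions. Convolution helps: if $\mu$ is supported in a ball of radius $R$, the potential of $\mu_s$ is uniformly convex for $s>R^2$ (see \cite{BGMZ18}). For an isotropic measure, however, this requires $s>n$. At logarithmic values of $s$, Eldan's stochastic localization \cite{Eld13,KL25} controls the Hessian of the potential at \emph{most} points. Mikulincer and Shenfeld \cite{MS24} use estimates of this kind to bound, in the mean, the derivative of a map sending the Wiener measure to $\mu$. The set of good points has no reason to be convex, so these estimates do not directly produce a measure in $\cS(t)$, or a Lipschitz map.

The spectral approach goes through Wang's super Poincar\'e inequality \cite{Wan00}. Zitt \cite{Zit09} showed that the $L^1$ norm in this inequality may be replaced by an Orlicz norm. He used this to approach the Gaussian log Sobolev inequality through $L^p$ bounds on Hermite polynomials. Such bounds hold for polynomials under every log-concave measure. The missing ingredient is therefore the other half of the argument: functions orthogonal to polynomials of low degree should have high energy. Estimates of this type were studied by Bizeul and Klartag \cite{BK25}, mainly for product measures. The Gaussian rate of polynomial approximation on $\cS(t)$, announced by the same authors, is proved in \cite{GR26} (see also \cite{LS26}). It is pointed out in \cite{GR26} that no simple criterion for this rate is known, even on the line.

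\bigskip
Section \ref{sec:def} contains the definitions, and extends Zitt's argument to log-concave measures. The two main results are in section \ref{sec:curv}. Let $\mu$ be log-concave and $0<\eps\leq1/2$. We find measures $\nu,\nu'\in\cS(2s)$ such that
\begin{align*}
\mu_s&\geq(1-\eps)\,\nu &&\text{if } s\geq C\,\|\Cov(\mu)\|\log(n/\eps) &&\text{(theorem \ref{thm:lower})},\\
\mu_s&\leq(1+\eps)\,\nu' &&\text{if } s\geq C\,\CLS(\mu)\log(n/\eps) &&\text{(theorem \ref{thm:upper})}.
\end{align*}
The first bound extends Caffarelli's contraction theorem to every log-concave measure, up to a mass $\eps$ and a factor $C\sqrt{\log(n/\eps)}$ (corollary \ref{cor:lip}). The second one is our converse to the Bakry--\'Emery criterion.

In section \ref{sec:spec} we return to the spectrum. Let $f=\sum_k f_k$ be the expansion of $f$ in orthogonal polynomials for $\mu$, and let $C_N(\mu)$ be the best constant in $\sum_k k\|f_k\|_2^2\leq C_N D(f,f)$. For every log-concave $\mu$ we obtain (theorem \ref{thm:equiv})
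\[
c\,\CLS(\mu)\leq C_N(\mu)\leq C\log(2n)\,\CLS(\mu).
\]
In this class, every log Sobolev inequality thus has a spectral proof, at the cost of a logarithm. The examples of section \ref{sec:ex} show that the logarithm in theorem \ref{thm:lower} is optimal, and that theorem \ref{thm:upper} cannot be dimension free. We do not know whether the logarithm is needed in the bound on $C_N$.

\section{The spectral inequality}
\label{sec:def}
\subsection{Definitions}
Test functions are locally Lipschitz and square integrable. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm.

\begin{dfntn}
The Poincar\'e constant $C_P(\mu)$ and the log Sobolev constant $\CLS(\mu)$ are the best constants in
\[
\Var_\mu(f)\leq C_P\,D(f,f),\qquad
\int f^2\log\Big(f^2\Big/\int f^2d\mu\Big)d\mu\leq2\CLS\,D(f,f).
\]
A probability measure belongs to $\cS(t)$ if it has a density $\exp(-U(x)-|x|^2/(2t))$ with $U$ convex.
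\end{dfntn}

The following facts are classical (see \cite{BGL14}). We have $\|\Cov(\mu)\|\leq C_P(\mu)\leq\CLS(\mu)$, and $C_P(\mu)$ is finite when $\mu$ is log-concave. Convolution with $\gamma_s$ preserves log-concavity, increases each of the two constants by at most $s$, and sends $\cS(t)$ into $\cS(t+s)$.

A log-concave measure has an exponential moment, so polynomials are dense in $L^2(\mu)$. Let $\Pi_k$ be the orthogonal projection on the polynomials of total degree at most $k$, with $\Pi_{-1}=0$, and let $f_k=\Pi_kf-\Pi_{k-1}f$.

\begin{dfntn}
The degree operator of $\mu$ is $Nf=\sum_k kf_k$. We denote by $C_N(\mu)\in(0,\infty]$ the best constant in the spectral inequality $N\leq C_N(-L)$, that is,
\begin{equation}
\label{eq:spectral}
\forall f,\quad\sum_{k\geq1}k\|f_k\|_2^2\leq C_N\,D(f,f).
\end{equation}
\end{dfntn}

For the standard Gaussian measure, $N=-L$. In general $N$ has the same eigenvalues and multiplicities as in the Gaussian case, so \eqref{eq:spectral} bounds the whole spectrum of $-L$ from below. It also implies, with $K=C_N$, the Gaussian rate of approximation
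\begin{equation}
\label{eq:jackson}
\forall k\geq0,\ \forall f,\quad\|f-\Pi_kf\|_2^2\leq\frac{K}{k+1}D(f,f).
\end{equation}

\subsection{Relation with the log Sobolev inequality}
We start with the easy implication. The proof follows the scheme of \cite{Zit09}. We use an $L^4$ bound valid for all polynomials of a given degree, so that multiplicities play no role.

\begin{prpstn}
\label{prp:easy}
If $\mu$ is log-concave and satisfies \eqref{eq:jackson}, then $\CLS(\mu)\leq CK$.
\end{prpstn}

\begin{proof}
There is a universal $b>1$ such that $\|p\|_4\leq b^k\|p\|_2$ for every log-concave measure and every polynomial $p$ of degree at most $k$ (\cite{CW01}; see also \cite{BK25}, proposition 2.3). By duality, $\|\Pi_kf\|_2\leq b^k\|f\|_{4/3}$. Together with \eqref{eq:jackson}, this is a super Poincar\'e inequality with an Orlicz norm:
\[
\int f^2d\mu\leq\frac{K}{k+1}D(f,f)+b^{2k}\|f\|_{4/3}^2 .
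\]
Suppose that $\mu(f\neq0)\leq\kappa\leq1/2$, so that $\|f\|_{4/3}^2\leq\kappa^{1/2}\|f\|_2^2$. For $k=\lfloor\log(1/\kappa)/(8\log b)\rfloor$, the last term above is at most $2^{-1/4}\|f\|_2^2$. Hence
\begin{equation}
\label{eq:FK}
\log(1/\kappa)\int f^2d\mu\leq CK\,D(f,f).
\end{equation}
Now let $E$ have measure $a\in(0,1/2]$, and let $\mathbf 1_E\leq f\leq1$ with $\mu(f\neq0)\leq1/2$. If $\mu(f>1/2)\geq\sqrt a$, apply \eqref{eq:FK} to $f$ with $\kappa=1/2$, and note that $\sqrt a\geq a\log(1/a)$. Otherwise, apply it to $(2f-1)_+$ with $\kappa=\min(\sqrt a,1/2)$. In both cases $a\log(1/a)\leq CK\,D(f,f)$. This measure--capacity inequality implies the log Sobolev inequality with the loss of a universal factor (\cite{BR03}; \cite{BGL14}, chapter 8).
\end{proof}

\section{Curvature after convolution}
\label{sec:curv}
\subsection{Convolutions and conditional measures}
We first collect some known tools. If $\CLS(\pi)\leq t$, then $\pi$ satisfies the infimum convolution inequality \cite{BGL01}
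\begin{equation}
\label{eq:infconv}
\int\exp\Big(\inf_z\Big[g(z)+\frac{|y-z|^2}{2t}\Big]\Big)\pi(dy)\leq\exp\int g\,d\pi .
\end{equation}
Applying it to $g=\pm d(\cdot,\Omega)^2/(2t)$ and multiplying the two results, we get
\begin{equation}
\label{eq:conc}
\int e^{d(y,\Omega)^2/(4t)}\pi(dy)\leq\frac1{\pi(\Omega)} .
\end{equation}
Let $P_ug=g*\gamma_u$ be the heat semigroup. H\"older's inequality gives, for $p>1$, the Harnack inequality
\begin{equation}
\label{eq:harnack}
|P_ug(x)|\leq\big(P_u|g|^p(y)\big)^{1/p}\exp\Big(\frac{|x-y|^2}{2u(p-1)}\Big).
\end{equation}
The idea of combining it with concentration is due to Wang \cite{Wan97}.

Let $\mu$ be log-concave, and let $\mu^{u,y}$ be the probability measure proportional to $e^{-|x-y|^2/(2u)}\mu(dx)$. It belongs to $\cS(u)$. If $e^{-V_u}$ is the density of $\mu_u$, then
\begin{equation}
\label{eq:hess}
\nabla^2V_u(y)=\frac Iu-\frac{\Cov(\mu^{u,y})}{u^2},\qquad\text{so that}\quad0\leq\nabla^2V_u\leq\frac Iu .
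\end{equation}
The adjoint of $P_u:L^2(\mu_u)\to L^2(\mu)$ is $Q_uf(y)=\int f\,d\mu^{u,y}$. We put $H_u(f,g)=\int Q_uf\,\overline{Q_ug}\,d\mu_u$. The Poincar\'e inequality for $\mu^{u,y}$, integrated in $y$, reads
\begin{equation}
\label{eq:short}
0\leq\|f\|_2^2-H_u(f,f)\leq u\,D(f,f).
\end{equation}
Let $L_u=\Delta-\nabla V_u\cdot\nabla$. Klartag and Putterman (\cite{KP21}, proposition 2.3 and formulas (32), (33)) compute the derivatives in $u$: for real $f$ and $g=Q_uf$,
\begin{equation}
\label{eq:KP}
H_u'(f,f)=-\int|\nabla g|^2d\mu_u=\int gL_ug\,d\mu_u,\qquad
H_u''(f,f)=\int\big[(L_ug)^2+\nabla^2V_u(\nabla g,\nabla g)\big]d\mu_u .
\end{equation}
This holds when $fe^{-V/2}$ decays faster than any exponential. That covers smooth $f$ with compact support, and also polynomials if $\mu$ has all exponential moments. Since $C_P(\mu_u)\leq C_P(\mu)+u$, the first formula and a density argument give
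\begin{equation}
\label{eq:contr}
\forall f\in L^2(\mu),\quad\Var_{\mu_u}(Q_uf)\leq\frac{C_P(\mu)}{C_P(\mu)+u}\Var_\mu(f).
\end{equation}

Finally we recall stochastic localization \cite{Eld13,KL25}. Let $X\sim\mu$, and observe $\theta_t=tX+B_t$, where $B$ is an independent Brownian motion. The conditional law of $X$ at time $t$ is $\mu^{1/t,\theta_t/t}$, and $\theta_t/t$ has law $\mu_{1/t}$. The conditional mean $a_t$ and covariance $\Sigma_t$ satisfy
\begin{equation}
\label{eq:SL}
da_t=\Sigma_t\,d\beta_t,\qquad d\Sigma_t=\sum_iR_{i,t}\,d\beta_t^i-\Sigma_t^2\,dt,\qquad\Sigma_t\leq I/t .
\end{equation}
Here $\beta$ is a Brownian motion, and $R_{i,t}$ is the conditional mean of $(X-a_t)_i\,(X-a_t)^{\otimes2}$. The next estimate is Eldan's argument, combined with a recent bound of Letwin.

\begin{lmm}
\label{lmm:cov}
If $\mu$ is log-concave and $\Cov(\mu)\leq\sigma^2I$, then for all $s>0$,
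\[
\mu_s\big\{y:\|\Cov(\mu^{s,y})\|\geq2\sigma^2\big\}\leq n\exp\big(-s/(128\sigma^2)\big).
\]
\end{lmm}

\begin{proof}
We may take $\sigma=1$. By \cite{Let26} (theorem 1.2 and the proof of theorem 1.1), an isotropic log-concave vector $Z$ satisfies $\|\E\,(Z\cdot e)Z^{\otimes2}\|_{HS}^2\leq8$ for every unit vector $e$. After a linear change of variables this gives $\sum_iR_{i,t}^2\leq8\|\Sigma_t\|^3I$.

Let $\tau$ be the first time at which $\|\Sigma_t\|=2$, and let $M$ be the martingale part of $\Sigma$, stopped at $\tau$. The second derivative of $M\mapsto\Tr e^{M}$ in a symmetric direction $R$ is at most $\Tr(e^MR^2)$. It\^o's formula therefore gives $\E\Tr e^{\lambda M_t}\leq ne^{32\lambda^2t}$. Since $\Sigma_{t\wedge\tau}\leq I+M_t$, the matrix $M_t$ has an eigenvalue at least $1$ when $\tau\leq t$. This event thus has probability at most $ne^{32\lambda^2t-\lambda}$. Take $t=1/s$ and $\lambda=s/64$.
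\end{proof}

\begin{rmrk}
This is our only use of \cite{Let26}. Up to the constant, Letwin's bound also follows from the recent solution of the KLS conjecture (see \cite{BKL26}). The earlier estimate of \cite{Kla23} would give our results with one more factor $\log(2n)$ in the variance $s$.
\end{rmrk}

\subsection{From the covariance to a lower bound}
\begin{thrm}
\label{thm:lower}
Let $\mu$ be log-concave on $\R^n$ with $\Cov(\mu)\leq\sigma^2I$, and let $0<\eps\leq1/2$. For every $s\geq C\sigma^2\log(n/\eps)$, there is a $\nu\in\cS(2s)$ such that
\[
\mu*\gamma_s\geq(1-\eps)\,\nu .
\]
\end{thrm}

\begin{crllr}
\label{cor:lip}
Under the same assumptions, there is a map $T:\R^n\to\R^n$ with Lipschitz constant at most $C\sigma\sqrt{\log(n/\eps)}$ such that $\mu\geq(1-\eps)\,T_\#\gamma_1$. In particular, $\mu$ and $T_\#\gamma_1$ are at total variation distance at most $\eps$.
\end{crllr}

Indeed, $\nu$ is a $\sqrt{2s}$-Lipschitz image of $\gamma_1$ by Caffarelli's theorem \cite{Caf00}, and $\mu$ is a $1$-Lipschitz image of $\mu_s$ by \cite{KP21}, theorem 1.2. It suffices to compose the two maps.

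To prove the theorem, we need a uniformly convex function lying just above the potential of $\mu_s$. By duality, this exists if Jensen's inequality for the potential has a quadratic gain, on average, for every decomposition of $\mu_s$ into pieces. We shall see that only pieces with a log-concave density with respect to $\mu_s$ matter. The difficulty is that the barycenter of a piece may lie far from the region where the Hessian is known to be large. We therefore join the barycenter to a random point of the piece by a martingale, and collect the gain on the last part of the path only.

We fix some notation for the rest of this subsection. The measure $\mu$ is centered and log-concave, with $\Cov(\mu)\leq I$. We write
\[
\mu_1=e^{-W}dy,\qquad A(y)=\Cov(\mu^{1,y}),\qquad\cB=\{y:\|A(y)\|>1/4\}.
\]
By \eqref{eq:hess}, $\nabla^2W=I-A$ and $0\leq A\leq I$. Moreover
\begin{equation}
\label{eq:HS}
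\|A(y)-A(y')\|_{HS}\leq2|y-y'| .
\end{equation}
To see this, let $Z$ be a sample of $\mu^{1,y}$ minus its mean. For a vector $e$ and a symmetric matrix $M$, we have $\Tr(M\partial_eA(y))=\Cov(Z\cdot e,\,Z\cdot MZ)$. Since $C_P(\mu^{1,y})\leq1$, the two variances are at most $|e|^2$ and $4\|M\|_{HS}^2$, and \eqref{eq:HS} follows.

\begin{lmm}
\label{lmm:jensen}
There is a universal $c_0\in(0,1/2]$ with the following property. Let $\pi=w\,\mu_1$ be a probability measure, where $w$ is smooth, positive and log-concave. Let $z$ be its barycenter. If $\pi(\cB)\leq c_0$, then
\[
\int W\,d\pi-W(z)\geq c_0\int|y-z|^2\,\pi(dy)-n\,\pi(\cB).
\]
\end{lmm}

\begin{proof}[Proof of the lemma]
We first show that $C_P(\pi)$ is bounded by a universal constant when $\pi(\cB)$ is small. This step is a variant of the harmonic mean bound of \cite{Vey10}. Let $L_\pi$ be the generator associated with $\pi$, let $f$ be $1$-Lipschitz, and put
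\[
f_t=e^{tL_\pi}f,\qquad J(t)=\int|\nabla f_t|^2d\pi .
\]
The potential of $\pi$ is convex, so $|\nabla f_t|\leq1$. Its Hessian is at least $3/4$ outside $\cB$, so the integrated Bochner formula gives
\[
J'(t)=-2\int(L_\pi f_t)^2d\pi\leq-\frac32\int_{\cB^c}|\nabla f_t|^2d\pi\leq-\frac32\big(J(t)-\pi(\cB)\big).
\]
Hence $J(t)\leq e^{-3t/2}+\pi(\cB)$, and
\[
\Var_\pi(f)=2\int_0^tJ(r)\,dr+\Var_\pi(f_t)\leq2t+C_P(\pi)\big(e^{-3t/2}+\pi(\cB)\big).
\]
By a theorem of E.~Milman \cite{Mil09}, the Poincar\'e constant of a log-concave measure is at most a universal constant $C_M$ times the largest variance of a $1$-Lipschitz function. Choose universal $t$ and $c_1$ such that $C_M(e^{-3t/2}+c_1)\leq1/2$. As $C_P(\pi)$ is finite, we obtain $C_P(\pi)\leq C_1:=4tC_M$ whenever $\pi(\cB)\leq c_1$.

Next we run the localization \eqref{eq:SL} for a vector $Y\sim\pi$. Then $a_0=z$, and $a_t\to Y$ in every $L^p$, $p<\infty$. Put
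\[
q(t)=\E\Tr\Sigma_t^2,\qquad v(t)=\E|Y-a_t|^2=\int_t^\infty q(r)\,dr .
\]
Since $W$ has a bounded Hessian, It\^o's formula gives
\begin{equation}
\label{eq:ito}
\int W\,d\pi-W(z)=\frac12\int_0^\infty\E\Tr\big[(I-A(a_t))\Sigma_t^2\big]dt .
\end{equation}
The integrand is nonnegative. We compare $A(a_t)$ with $A(Y)$. Using $\Sigma_t\leq I/t$ and \eqref{eq:HS},
\begin{align*}
\E\Tr\big[A(Y)\Sigma_t^2\big]&\leq\frac{q(t)}4+\frac{n\,\pi(\cB)}{t^2},\\
\E\Tr\big[(A(a_t)-A(Y))\Sigma_t^2\big]&\leq2\,\E\big[|Y-a_t|\,\|\Sigma_t^2\|_{HS}\big]\leq\frac2t\sqrt{v(t)q(t)}\leq\frac{q(t)}4+\frac{4v(t)}{t^2}.
\end{align*}
We keep only the times $t\geq16$ in \eqref{eq:ito}. As $v$ is non-increasing,
\[
\int W\,d\pi-W(z)\geq\frac12\Big(\frac{v(16)}2-\frac{4v(16)}{16}-\frac{n\,\pi(\cB)}{16}\Big)\geq\frac{v(16)}8-n\,\pi(\cB).
\]
Finally, apply \eqref{eq:contr} to $\pi$ and to each coordinate function, with $u=1/16$. Summing, we get $v(16)\geq v(0)/(1+16C_1)$. The lemma follows with $c_0=\min(c_1,1/(8+128C_1))$.
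\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
We keep the notation above, and put $\eta=\mu_1(\cB)$ and $F(y)=W(y)-c_0|y|^2$. The main point is to construct a convex function $U$ such that
\begin{equation}
\label{eq:majorant}
U\geq F,\qquad\int(U-F)\,d\mu_1\leq Cn\sqrt\eta .
\end{equation}

Let $(z_j)_{j\geq1}$ be a dense sequence in $\R^n$. We take $z_1=0$, followed by the vectors $\pm e_i$ of the standard basis. For $m\geq2n+1$ and slopes $p=(p_1,\dots,p_m)\in(\R^n)^m$, define
\[
\ell_j(y)=F(z_j)+p_j\cdot(y-z_j),\qquad U_m=\frac1m\log\sum_{j=1}^me^{m\ell_j}.
\]
The function $U_m$ is convex, and $U_m(z_j)\geq F(z_j)$ for $j\leq m$.

We choose $p$ so as to minimize $\int U_m\,d\mu_1$. To see that a minimizer exists, consider
\[
\Lambda(p)=\int\max_j\,p_j\cdot(y-z_j)\,\mu_1(dy)\geq\int p_1\cdot y\,\mu_1(dy)=0 .
\]
Since $\mu_1$ has full support, $\Lambda(p)=0$ forces $p_j\cdot(y-z_j)\leq p_1\cdot y$ for all $y$ and $j$. Then $p_j=p_1$ and $p_1\cdot z_j\geq0$ for all $j$, so $p=0$. By homogeneity $\Lambda$ tends to infinity with $|p|$, and so does $\int U_m\,d\mu_1\geq\Lambda(p)+\min_{j\leq m}F(z_j)$.

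The functions $w_j=e^{m(\ell_j-U_m)}$ are smooth, positive and log-concave, and their sum is $1$. Let $\lambda_j=\int w_j\,d\mu_1$ and $\pi_j=w_j\mu_1/\lambda_j$, so that $\mu_1=\sum_j\lambda_j\pi_j$. At the minimizer, the derivative in $p_j$ vanishes:
\[
\int(y-z_j)\,w_j(y)\,\mu_1(dy)=0 .
\]
In other words $z_j$ is the barycenter of $\pi_j$. (Conditions of this kind also characterize log-concave projections, see \cite{DSS11}.) Now
\[
U_m=\sum_jw_j\ell_j-\frac1m\sum_jw_j\log w_j\leq\sum_jw_j\ell_j+\frac{\log m}m ,
\]
and therefore
\begin{equation}
\label{eq:gap}
\int(U_m-F)\,d\mu_1\leq\sum_j\lambda_j\Big(F(z_j)-\int F\,d\pi_j\Big)+\frac{\log m}m .
\end{equation}

If $\pi_j(\cB)\leq c_0$, the bracket is at most $n\pi_j(\cB)$ by lemma \ref{lmm:jensen}. These indices contribute at most $n\eta$. For the other indices we only use the convexity of $W$, which bounds the bracket by $c_0\int|y|^2d\pi_j$. Let $w\leq1$ be the sum of the corresponding $w_j$. By Markov's inequality, $\int w\,d\mu_1\leq\eta/c_0$. These indices therefore contribute at most
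\[
c_0\int w\,|y|^2d\mu_1\leq\sqrt\eta\,\Big(\int|y|^4d\mu_1\Big)^{1/2}\leq Cn\sqrt\eta .
\]
The last step uses $\int|y|^2d\mu_1\leq2n$ and the equivalence of moments for log-concave measures. Thus the right hand side of \eqref{eq:gap} is at most $Cn\sqrt\eta+(\log m)/m$.

We let $m$ go to infinity. The values $U_m(0)$ are bounded, because $F(0)\leq U_m(0)\leq\int U_m\,d\mu_1$. The functions $G_m(y)=U_m(y)-U_m(0)-\nabla U_m(0)\cdot y$ are convex, nonnegative and bounded in $L^1(\mu_1)$. They are thus locally bounded, since a convex function is at most its average over a ball. The inequalities $U_m(\pm e_i)\geq F(\pm e_i)$ then bound $\nabla U_m(0)$. A subsequence of $(U_m)$ therefore converges locally uniformly to a convex function $U$. We have $U\geq F$ by density of the $z_j$, and Fatou's lemma applied to $G_m$ gives \eqref{eq:majorant}.

The density $e^{-U-c_0|y|^2}=e^{-(U-F)}e^{-W}$ is at most $e^{-W}$, and its mass is at least $1-Cn\sqrt\eta$. Once normalized, it belongs to $\cS(1/(2c_0))$.

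It remains to scale. Let $\mu$ be as in the theorem, and let $s_0\geq8\sigma^2$. We apply the above to $\mu$, centered and dilated by $s_0^{-1/2}$. Lemma \ref{lmm:cov} gives $\eta\leq n\exp(-s_0/(128\sigma^2))$. For $s_0=C\sigma^2\log(n/\eps)$ with $C$ large, we obtain $\mu_{s_0}\geq(1-\eps)\nu$ with $\nu\in\cS(s_0/(2c_0))$. If $s\geq s_0/(2c_0)$, we convolve both sides with $\gamma_{s-s_0}$, and the measure on the right belongs to $\cS(2s)$.
\end{proof}

\subsection{From log Sobolev to an upper bound}
An upper bound by a measure in $\cS(t)$ forces Gaussian tails, so it cannot follow from a bound on the covariance. The log Sobolev inequality turns out to be sufficient, and we shall see in section \ref{sec:spec} that it is also necessary.

\begin{thrm}
\label{thm:upper}
Let $\mu$ be log-concave on $\R^n$ with $\CLS(\mu)<\infty$, and let $0<\eps\leq1/2$. For every $s\geq C\,\CLS(\mu)\log(n/\eps)$, there is a $\nu'\in\cS(2s)$ such that
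\[
\mu*\gamma_s\leq(1+\eps)\,\nu' .
\]
\end{thrm}

We start from the measure $\nu$ of theorem \ref{thm:lower}, and study the logarithm $\psi$ of the density of $\mu_s$ with respect to it. After some more convolution, $e^\psi$ has bounded moments of high order. We need a pointwise bound instead: for most $z$, the graph of $\psi$ should lie below a fixed paraboloid centered at $z$. The next lemma provides this without any loss in the dimension. Its proof adapts the parabolic maximum principle of Aleksandrov, Krylov and Tso \cite{Tso85} to the transport flow of Kim and Milman \cite{KM12}.

\begin{lmm}
\label{lmm:ABP}
Let $\pi$ and $\nu$ be log-concave, with $\CLS(\pi)\leq1/96$ and $\pi\geq(1-\eta)\nu$ for some $\eta\in(0,1)$. For $1\leq u\leq2$, put
\[
\psi_u=\log\frac{d\pi_u}{(1-\eta)\,d\nu_u}\geq0,\qquad\Psi(z)=\sup_y\Big[\psi_2(y)-\frac{|y-z|^2}{12}\Big].
\]
Then for all $h_0>0$,
\[
\int(\Psi-h_0)_+\,d\nu_2\leq\sup_{1\leq u\leq2}\int_{\{\psi_u>h_0\}}e^{24\psi_u}\,d\nu_u .
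\]
\end{lmm}

\begin{proof}[Proof of the lemma]
Write $\nu_u=e^{-W_u}dy$ and $\mathcal L_u=\Delta-\nabla W_u\cdot\nabla$. By \eqref{eq:hess}, applied to $\nu$ and to $\pi$, we have $\nabla^2\psi_u\leq I$. As $\psi_u\geq0$, this implies $|\nabla\psi_u|^2\leq2\psi_u$. The densities of $\pi_u$ and $\nu_u$ both solve the heat equation, so
\[
\partial_u\psi_u+\tfrac12\nabla W_u\cdot\nabla\psi_u=\tfrac12\big(\mathcal L_u\psi_u+|\nabla\psi_u|^2\big).
\]
The function $\phi_u=(u-1)\psi_u$ therefore satisfies
\begin{equation}
\label{eq:subsol}
\partial_u\phi_u+\tfrac12\nabla W_u\cdot\nabla\phi_u\leq\tfrac12\mathcal L_u\phi_u+2\psi_u .
\end{equation}

We also need a crude growth bound. The ratio $d\pi_u/d\gamma_u(y)$ is at most $\int e^{x\cdot y/u}\pi(dx)$, which Herbst's argument bounds by $\exp(|y|^2/192+O(|y|))$. By Jensen's inequality, $d\nu_u/d\gamma_u(y)\geq\exp(-O(1+|y|))$. Hence
\begin{equation}
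\label{eq:growth}
\phi_u(y)\leq|y|^2/192+O(1+|y|),
\end{equation}
uniformly in $u$, with constants that may depend on $\pi$ and $\nu$.

Let $T_u$ be the flow defined by $T_1=\mathrm{id}$ and $\partial_uT_u=\frac12\nabla W_u(T_u)$. The vector field is smooth and Lipschitz, so $T_u$ is a diffeomorphism. By the heat equation, it sends $\nu_1$ to $\nu_u$. Put
\[
G(x,y,u)=\phi_u(y)-\frac{|y-T_ux|^2}{12}.
\]
By \eqref{eq:growth}, $\max_yG(x,y,u)$ is attained, and is continuous in $u$. It equals $0$ for $u=1$ and $\Psi(T_2x)$ for $u=2$.

Fix $(x,h)$ with $h_0<h\leq\Psi(T_2x)$. Let $u$ be the first time at which this maximum equals $h$, and let $y$ be a maximizer. Then $\nabla_yG=0$, which means that $T_ux$ is the point
\[
z=z(y,u):=y-6\nabla\phi_u(y).
\]
Moreover $\nabla_y^2G\leq0$ and $\partial_uG\geq0$. Hence $(y,u)$ belongs to the set $\Gamma\subset\R^n\times[1,2]$ defined by
\[
I-6\nabla^2\phi_u(y)\geq0,\qquad\xi:=\partial_u\phi_u(y)+\tfrac12\nabla\phi_u(y)\cdot\nabla W_u(z)\geq0,\qquad\psi_u(y)>h_0 .
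\]
All these pairs $(x,h)$ thus lie in the image of $\Gamma$ under the smooth map
\[
\Theta(y,u)=\big(x(y,u),\,G(x(y,u),y,u)\big),\qquad x(y,u)=T_u^{-1}\big(z(y,u)\big).
\]
Since $\nabla_yG=0$ along this map, the differential of its last component is $\nabla_xG\cdot dx+\xi\,du$. Consequently
\[
\det D\Theta=\xi\,\det D_yx=\xi\,\det DT_u^{-1}(z)\,\det(I-6\nabla^2\phi_u(y)).
\]
We also have $e^{-W_1(x)}\det DT_u^{-1}(z)=e^{-W_u(z)}$. The area formula, applied to the measure $\nu_1(dx)\,dh$, now gives
\begin{equation}
\label{eq:area}
\int(\Psi-h_0)_+\,d\nu_2\leq\iint_\Gamma\xi\,\det(I-6\nabla^2\phi_u(y))\,e^{-W_u(z)}\,dy\,du .
\end{equation}

On $\Gamma$, the determinant is at most $e^{-6\Delta\phi_u(y)}$. By convexity, $W_u(z)\geq W_u(y)-6\nabla W_u(y)\cdot\nabla\phi_u(y)$. The integrand in \eqref{eq:area} is therefore at most $\xi\,e^{-6\mathcal L_u\phi_u(y)}e^{-W_u(y)}$.

Finally, $\nabla W_u$ is monotone and $\nabla\phi_u(y)=(y-z)/6$, so $\nabla\phi_u(y)\cdot\nabla W_u(z)\leq\nabla\phi_u(y)\cdot\nabla W_u(y)$. With \eqref{eq:subsol}, this gives $\xi\leq\frac12\mathcal L_u\phi_u+2\psi_u$, that is,
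\[
-6\mathcal L_u\phi_u\leq-12\xi+24\psi_u .
\]
Since $\xi e^{-12\xi}\leq1$, the integrand is at most $e^{24\psi_u(y)}e^{-W_u(y)}$, and the lemma is proved.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:upper}]
Let $\eta\leq1/3$ be chosen later, and let $s_0=C\,\CLS(\mu)\log(n/\eta)\geq\CLS(\mu)$. Put $\pi=\mu_{s_0}$, so that $\CLS(\pi)\leq2s_0$. Theorem \ref{thm:lower} gives $\nu\in\cS(2s_0)$ with $\pi\geq(1-\eta)\nu$. After a dilation we may assume that $2s_0=1/96$, and lemma \ref{lmm:ABP} applies.

We bound the moments of $e^{\psi_u}$ by duality. Let $u\in[1,2]$, $p=48/47$, and let $g\geq0$ satisfy $\int g^p\,d\nu_u=1$. The set $\Omega=\{P_u(g^p)\leq4\}$ has $\nu(\Omega)\geq3/4$, hence $\pi(\Omega)\geq1/2$. By \eqref{eq:harnack} and \eqref{eq:conc},
\[
\int g\,d\pi_u=\int P_ug\,d\pi\leq4\int e^{24\,d(x,\Omega)^2}\pi(dx)\leq8 .
\]
Thus $d\pi_u/d\nu_u$ has norm at most $8$ in $L^{48}(\nu_u)$, and $\int e^{48\psi_u}d\nu_u\leq C$. On the other hand,
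\[
\int\psi_u\,d\nu_u\leq\int(e^{\psi_u}-1)\,d\nu_u\leq2\eta ,
\]
so $\nu_u(\psi_u>h_0)\leq2\eta/h_0$. We apply the lemma with $h_0=\eta^{1/3}$, followed by the Cauchy--Schwarz inequality:
\[
\int\Psi\,d\nu_2\leq h_0+C\sqrt{\eta/h_0}\leq C\eta^{1/3}.
\]

Now define $\chi(y)=\inf_z[\Psi(z)+|y-z|^2/12]$. By the definition of $\Psi$ we have $\psi_2\leq\chi$, so $\pi_2\leq e^\chi\nu_2$. As $\nu_2\in\cS(3)$, inequality \eqref{eq:infconv} bounds the mass of $e^\chi\nu_2$ by $\exp(C\eta^{1/3})$. This is at most $1+\eps$ for $\eta=c\eps^3$. The function $\chi(y)-|y|^2/12$ is an infimum of affine functions, hence concave. Once normalized, $e^\chi\nu_2$ therefore belongs to $\cS(6)$.

We have bounded $\mu_{s_0+2}$ by $1+\eps$ times a measure in $\cS(6)$. A further convolution gives the result for every $s\geq6=1152\,s_0$. This suffices, because $\log(n/\eta)\leq C\log(n/\eps)$.
\end{proof}

\section{From the log Sobolev inequality to the spectrum}
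\label{sec:spec}
Theorem \ref{thm:upper} suggests a relaxed form of the Bakry--\'Emery condition. We measure it by
\[
\CBE(\mu)=\inf\big\{s>0:\ \mu*\gamma_s\leq2\nu\text{ for some }\nu\in\cS(2s)\big\}.
\]

\begin{thrm}
\label{thm:equiv}
For every log-concave measure $\mu$ on $\R^n$,
\[
c\,\CLS(\mu)\leq C_N(\mu)\leq500\,\CBE(\mu)\leq C\log(2n)\,\CLS(\mu).
\]
In particular, the three constants are finite simultaneously. This happens if and only if the Gaussian rate of approximation \eqref{eq:jackson} holds for some $K$.
\end{thrm}

The first inequality is proposition \ref{prp:easy}, and the third one is theorem \ref{thm:upper}. The last assertion follows from the chain and from proposition \ref{prp:easy}. To prove the middle inequality we use the following property of $\cS(t)$. It is the heat flow argument behind the Gaussian rate on this class (see \cite{GR26,LS26}), and we include the proof for completeness.

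\begin{lmm}
\label{lmm:slc}
Let $\nu\in\cS(t)$, $u>0$ and $k\geq1$. For every $g\in L^2(\nu_u)$, there is a polynomial $p$ of degree less than $k$ such that
\[
\int(P_ug-p)^2\,d\nu\leq\Big(\frac t{t+u}\Big)^k\int g^2\,d\nu_u .
\]
\end{lmm}

\begin{proof}[Proof of the lemma]
Let $f\neq0$ be a polynomial, orthogonal in $L^2(\nu)$ to those of degree less than $k$. Put $H(u)=H_u(f,f)$, computed for $\nu$. By duality and density, it is enough to show that $(t+u)^kH(u)$ is non-increasing.

We first check that it is bounded. For bounded $g$, choose $p$ of degree less than $k$ such that all derivatives of $P_ug-p$ of order less than $k$ have mean zero under $\nu$. We apply the Poincar\'e inequality $k$ times, and then Bessel's inequality for Hermite polynomials, in the form $u^k|\nabla^kP_ug|^2\leq k!\,P_u(g^2)$. This gives
\[
\int(P_ug-p)^2d\nu\leq k!\,(t/u)^k\int g^2d\nu_u .
\]
By duality, $H(u)\leq k!\,(t/u)^k\|f\|_2^2$.

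Next, $H>0$ because $Q_u$ is injective. Since $\nu_u\in\cS(t+u)$, formula \eqref{eq:KP} and the Cauchy--Schwarz inequality give $H''\geq H'^2/H-H'/(t+u)$. This says that $\log H$ is a convex function of $\log(t+u)$. So is $\log H+k\log(t+u)$. Being bounded above on a half-line, it is non-increasing.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:equiv}]
Suppose that $\mu_s\leq2\nu$ with $\nu\in\cS(2s)$. Then $\mu$ has all exponential moments. Put
\[
u=98s,\qquad w=400s,\qquad S=s+u+w=499s .
\]

We first transfer lemma \ref{lmm:slc} from $\nu$ to $\mu$. Let $g$ be bounded, with $\int g^2d\mu_S\leq1$. The set $\Omega=\{P_w(g^2)\leq2\}$ has $\mu_{s+u}(\Omega)\geq1/2$, hence $\nu_u(\Omega)\geq1/4$. As $\nu_u\in\cS(w/4)$, inequalities \eqref{eq:harnack} and \eqref{eq:conc} give
\[
\int(P_wg)^2\,d\nu_u\leq2\int e^{d(x,\Omega)^2/w}\,\nu_u(dx)\leq8 .
\]
By the lemma, $\int(P_{u+w}g-p)^2d\nu\leq8\cdot50^{-k}$ for some $p$ of degree less than $k$. The polynomial $P_sp$ also has degree less than $k$, and by Jensen's inequality,
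\[
\int(P_Sg-P_sp)^2\,d\mu\leq\int(P_{u+w}g-p)^2\,d\mu_s\leq16\cdot50^{-k}.
\]
From now on $Q$, $H$, $N$ and $f_k$ refer to $\mu$. By duality, we have shown that
\begin{equation}
\label{eq:decay}
\forall k\geq1,\quad H_S(f_k,f_k)\leq16\cdot50^{-k}\|f_k\|_2^2 .
\end{equation}

We carry this estimate back to time $0$ by the maximum principle, in the spirit of Stein's interpolation theorem and of \cite{BL16}. Let $f$ be a polynomial of mean zero. For $\zeta$ in the strip $0\leq\re\zeta\leq S$, put $r=\re\zeta$ and
\[
F_\zeta=\sum_{k\geq1}e^{k\zeta/(2S)}f_k,\qquad\Phi(\zeta)=H_r(F_\zeta,F_\zeta).
\]
The function $\Phi$ is periodic in the imaginary direction. By \eqref{eq:short}, it is continuous on the closed strip. Write $F=F_\zeta$ and $\dot F=\partial_\zeta F_\zeta$. Using \eqref{eq:KP}, polarized, and $\nabla^2V_r\geq0$, we find
\begin{align*}
\partial_\zeta\partial_{\bar\zeta}\Phi
&=H_r(\dot F,\dot F)+\re H_r'(\dot F,F)+\tfrac14H_r''(F,F)\\
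&\geq\int\big|Q_r\dot F+\tfrac12L_rQ_rF\big|^2d\mu_r\geq0 .
\end{align*}
So $\Phi$ is subharmonic. For $r=0$, it equals $\|f\|_2^2$ by orthogonality. For $r=S$, inequality \eqref{eq:decay} gives
\[
\Phi(\zeta)\leq16\Big(\sum_{k\geq1}(e/50)^{k/2}\|f_k\|_2\Big)^2\leq\frac{16e}{50-e}\|f\|_2^2\leq\|f\|_2^2 .
\]
Therefore $\Phi(r)\leq\|f\|_2^2$ for all real $r\in[0,S]$. Replacing $f$ by $e^{-rN/(2S)}f$, this reads
\[
H_r(f,f)\leq\sum_{k\geq1}e^{-kr/S}\|f_k\|_2^2 .
\]
By density, the last inequality holds for every $f\in L^2(\mu)$ of mean zero. Combined with \eqref{eq:short}, it yields
\[
\sum_{k\geq1}\frac{1-e^{-kr/S}}r\|f_k\|_2^2\leq D(f,f).
\]
Letting $r$ decrease to $0$, we obtain $C_N(\mu)\leq S\leq500s$.
\end{proof}

\begin{rmrk}
According to the recent preprint \cite{OAI26}, the log Sobolev constant of a centered log-concave measure is comparable to the squared subgaussian constant of its linear functionals. Granting that result, which we have not used, $\CLS$ may be replaced by this quantity in theorems \ref{thm:upper} and \ref{thm:equiv}.
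\end{rmrk}

\section{Examples}
\label{sec:ex}
\subsection{The exponential measure}
The orders of magnitude in theorem \ref{thm:lower} and corollary \ref{cor:lip} cannot be improved, even if we only ask for closeness in total variation.

\begin{prpstn}
Let $\mu$ be the product of $n$ standard exponential measures, so that $\Cov(\mu)=I$. Let $\eps\leq1/4$ and $n/\eps\geq256$. Suppose that $\mu$ is within total variation distance $\eps$ of a $\sqrt t$-Lipschitz image of $\gamma_1$, or that some $\mu_s$ is within distance $\eps$ of a measure in $\cS(t)$. Then $t\geq\frac18\log(n/\eps)$.
\end{prpstn}

\begin{proof}
The second assumption implies the first, as in corollary \ref{cor:lip}. Let $\nu$ be the Lipschitz image. For each $i$ we have $\nu(x_i>\log4)\leq1/4+\eps\leq1/2$. By Gaussian concentration,
\[
\nu\big(\max_ix_i>\log4+r\big)\leq ne^{-r^2/(2t)} .
\]
For $r=\log(n/(16\eps))$, the same event has $\mu$-measure $1-(1-4\eps/n)^n\geq1-e^{-4\eps}\geq2\eps$. Hence $\eps\leq ne^{-r^2/(2t)}$. Since $r\geq\frac12\log(n/\eps)$, the result follows.
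\end{proof}

\subsection{A potential with long affine pieces}
On the line, let $V$ be the piecewise affine interpolation of $x^2$ at the points $0$ and $\pm2^j$, $j\geq0$. Let $\mu$ be the probability measure proportional to $e^{-V}$. It is log-concave with Gaussian tails, so $\CLS(\mu)<\infty$ by \cite{Wan97}. By tensorization, $\CLS(\mu^{\otimes n})$ does not depend on $n$.

\begin{prpstn}
No convolution $\mu_s$ belongs to any class $\cS(t)$, and $\CBE(\mu^{\otimes n})\to\infty$ as $n\to\infty$.
\end{prpstn}

\begin{proof}
Let $x_j$ be the midpoint of $[2^j,2^{j+1}]$, and let $y_j=x_j+sV'(x_j)$. Translated by $-x_j$, the measure $\mu^{s,y_j}$ is proportional to $e^{-D_j}\gamma_s$, where $D_j\geq0$ vanishes on $[-2^{j-1},2^{j-1}]$. Its variance thus tends to $s$, and $V_s''(y_j)\to0$ by \eqref{eq:hess}. This proves the first claim.

Fix $s$, and let $\delta$ be the infimum of the relative entropy of $\mu_s$ with respect to the one-dimensional measures in $\cS(2s)$. This class is closed in total variation, so $\delta>0$ by Pinsker's inequality. Suppose that $\mu_s^{\otimes n}\leq2\nu$ with $\nu\in\cS(2s)$. The relative entropy of $\mu_s^{\otimes n}$ with respect to $\nu$ is then at most $\log2$. Under $\nu$, the law of each coordinate given the previous ones belongs to $\cS(2s)$, by Pr\'ekopa's theorem. The chain rule for the entropy gives $n\delta\leq\log2$.

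The condition defining $\CBE$ is preserved when $s$ increases. Hence $\CBE(\mu^{\otimes n})\geq s$ for all large $n$.
\end{proof}

Some factor depending on the dimension is therefore needed in theorem \ref{thm:upper}. Product measures do not settle the same question for $C_N$: the degree operator of a product is the sum of those of its factors, so $C_N$ tensorizes just as $\CLS$ does.

\end{document}
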